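# A Sharp Threshold on the Number of Search Directions Needed to Beat √n Iterations in Deterministic Newton-System Methods for Linear Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Changing the kernel function of an interior-point method changes only the right-hand side of its Newton system. We ask what a deterministic method gains from $q$ right-hand sides per iteration. The method sees the constraint matrices only through Newton systems, may use any symmetric positive definite scaling, and is not charged for other computation. For solvable linear optimization problems with $n$ variables and a known bound on a solution, and for $n^{1/4}\le q\le n^{2/3}$, we give an infeasible-start algorithm with $n^{3/5}q^{-2/5}\log(1/\varepsilon)$ iterations, up to a power of $\log n$. Its scalings are not diagonal, and we do not bound the time needed to choose them. For $q\le n^{1/4}/\ln^2 n$, we prove that every such method for linear or semidefinite optimization needs $\Omega(\sqrt n)$ iterations in the worst case. In this model, therefore, $n^\alpha$ directions lower the exponent $1/2$ for linear optimization if and only if $\alpha>1/4$.

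**Keywords:** Linear Optimization; Semidefinite Programming; Infeasible Interior-Point Methods; Kernel Functions; Oracle Complexity

## 1. Introduction

Consider the semidefinite programming (SDP) pair

$$(P)\ \min\{Tr(CX): Tr(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\ \max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

Diagonal data give linear optimization (LO) with $n$ variables, for which we write vectors $x,s$.

Kernel functions were developed by Peng *et al.* [1] and Bai *et al.* [2] as a source of better search directions. Bouali and Kabbaj [3] used one in the full-step infeasible method of Roos [4] and Mansouri and Roos [5]. They stated a bound of order $n$ per digit of accuracy and suggested trying further kernels. The order $\sqrt n$ is available through self-dual embedding [6]. Lee and Sidford [7] replaced it by about $\sqrt m$, which is no gain when $m$ is near $n/2$. The lower bounds of Todd and Ye [8] and Deza *et al.* [9] concern iterates in a neighborhood of the central path.

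This paper asks whether new directions can lower the exponent $1/2$ at all, even when many are computed at once. For deterministic methods in the model of Section 2.3, the answer for LO changes at $n^{1/4}$ directions per iteration. Above this number the exponent drops (Theorem 7). Below it, no choice of kernels, scalings, step sizes or neighborhoods lowers the exponent (Theorem 11).

The closest work we know concerns matrix games accessed through matrix-vector products. Karmarkar *et al.* [10] reduced the number of products, and Kornowski and Shamir [11] proved deterministic lower bounds. We use the resisting-oracle method of Nemirovski and Yudin [12], Maurey's sampling argument [13], Gaussian measurements of sparse vectors as in compressed sensing, entropy projections, and Rademacher–Menshov chaining.

The all-one vector is $e$ and the unit vectors are $e_i$. Products, quotients and roots of vectors are componentwise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$. Throughout, $n$ exceeds an absolute constant, and $f\lesssim g$ means $f\le g(\ln n)^{O(1)}$.

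## 2. The Statement of the Algorithm

### 2.1. The Feasible Problem

Let $\mathcal L=\{X:Tr(A_iX)=0\text{ for all }i\}$. Let $\bar X,\bar S$ satisfy the linear equations, with no sign condition. These equations then read $X\in\bar X+\mathcal L$ and $S\in\bar S+\mathcal L^\perp$. A Newton system has the form

$$\Delta X\in\mathcal L,\qquad \Delta S\in\mathcal L^\perp,\qquad \Delta X+W\Delta S=r,\tag{1}$$

where the *scaling* $W$ is a self-adjoint positive definite operator. The Nesterov–Todd (NT) scaling is an example. A kernel function affects only $r$. A feasibility step also takes the form (1) once known matrices are subtracted from $\Delta X$ and $\Delta S$. For LO we take $\mathcal L\subseteq\mathbb R^n$, and $W$ is an $n\times n$ matrix.

### 2.2. The Perturbed Problem

As in [3–5], suppose the LO problem has an optimal pair with $\|x^*+s^*\|_\infty\le\zeta$, where $\zeta>0$ is known. For $0<\nu\le1$, the perturbed problems $(P_\nu),(D_\nu)$ have the constraints

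$$x\in(1-\nu)\bar x+\nu\zeta e+\mathcal L,\qquad s\in(1-\nu)\bar s+\nu\zeta e+\mathcal L^\perp,\qquad x,s\ge0.$$

Both are strictly feasible. Their center $(x(\nu),s(\nu))$ is the feasible pair with $xs=\mu e$, where $\mu=\nu\zeta^2$. We measure the quality of an estimate $\hat x>0$ by $\Psi(x(\nu)/\hat x)$, where

$$\Psi(v)=\sum_i(v_i+v_i^{-1}-2).$$

**Lemma 1** *Let $\nu=1$ or $\nu\le1/2$. If $\Psi(x(\nu)/\hat x)\le1/100$, then $\Psi(x(\nu/2)/\hat x)\le8n$.*

*Proof.* Take $\zeta=1$, and let $(x,s)$ and $(x',s')$ be the centers for $\nu$ and $\nu/2$. Orthogonality of $x-(1-\nu)x^*-\nu e$ and $s-(1-\nu)s^*-\nu e$ gives $(1-\nu)(x^Ts^*+s^Tx^*)\le2n\nu$. So $x^Ts^*+s^Tx^*\le4n\nu$, which also holds for $\nu=1$.

Orthogonality of $x+x^*-2x'\in\mathcal L$ and $s+s^*-2s'\in\mathcal L^\perp$ now gives $2(x^Ts'+s^Tx')\le7n\nu$. Hence $e^T(x/x'+x'/x)\le7n$. Finally, $x_i$ and $\hat x_i$ differ by a factor of at most $1.11$. ∎

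### 2.3. Methods with Several Search Directions

A *$q$-direction method* is given $\bar X,\bar S$, the dimensions and the numerical parameters. In each iteration it chooses one scaling and at most $q$ right-hand sides, and then receives the solutions of (1). It has no other access to $\mathcal L$. Its choices and its output are arbitrary deterministic functions of what it has seen, and only iterations are counted. A right-hand side that depends on an earlier solution belongs to a later iteration.

We write $\mathcal L_1\subseteq\mathcal L$ and $\mathcal L_2\subseteq\mathcal L^\perp$ for the spans of the primal and dual directions received so far.

The method in **Figure 1** maintains $\Psi(x(\nu)/\hat x)\le\Delta$. Each pass of its inner loop is carried out in the variables $x/\hat x$ and $s\hat x/\mu$. We keep the symbols $\mathcal L,\bar x,\bar s$ for the perturbed data in these variables, so the center satisfies

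$$x\in\bar x+\mathcal L,\qquad s\in\bar s+\mathcal L^\perp,\qquad xs=e,\qquad e^T(x+s)\le2n+\Delta.\tag{2}$$

```
Input: x̄, s̄, a bound ζ, an accuracy ε, a number of directions q.
begin
   x̂ := ζe;  ν := 1;
   while ν > ε do
      ν := ν/2;  μ := νζ²;  Δ := 8n;
      while Δ > 1/100 do
         scaling step: choose W (Section 4.1);
         centering step: replace x̂ (Section 4.2);
         Δ := Δ/2;
      end while
   end while
   take one full NT step from (x̂, μ/x̂) toward (x(ν), s(ν));
end
```

**Figure 1.** An infeasible method with $q$ directions.

For $1\le q\le n^{2/3}$ we set

$$K=\lceil\max\{n^{3/4},(nq)^{3/5}\}\rceil,\quad k=\lfloor K/\ln^6n\rfloor,\quad \lambda=nK^{-4/3},\quad T_0=nK^{-2/3},$$

together with $c_0=1200^{-2}$, $p=\lceil\ln n\rceil$ and $\tau=c_0/(35p^2)$. Then

$$K\le n,\qquad n^{-1/3}\le\lambda\le1,\qquad \lambda n=T_0^2,\qquad n^2/(\lambda K^2)=T_0.\tag{3}$$

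## 3. Some Technical Results

We first collect known facts. For (a), (b) and (d), see [14], [15] and [16], respectively. Part (c) follows by comparing moments with a Gaussian, and (e) from the maximal inequality for exponential supermartingales.

**Lemma 2**

*(a) If $A,B\succeq0$, then $Tr\,(ABA)^p\le Tr(A^{2p}B^p)$.*

*(b) A standard Gaussian $d\times K$ matrix with $K\le d$ and $d$ large satisfies $\|G\|\le3\sqrt d$ and $\|G\|_F^2\ge Kd/2$ with probability at least $3/4$.*

*(c) A uniformly random orthogonal $w\times w$ matrix $\Omega$ satisfies $\mathbb E\exp(u^T\Omega v)\le\exp(\|u\|^2\|v\|^2/(2w))$.*

*(d) Let a martingale start at zero, with increments bounded by $a$ and total conditional variance at most $v$. With probability at least $1-n^{-4}$, it stays within $O(\sqrt{v\ln n}+a\ln n)$ of zero.*

*(e) Suppose instead that its increments are conditionally sub-Gaussian with predictable variance parameters. For fixed $v$, with probability at least $1-2n^{-5}$, it stays within $\sqrt{10v\ln n}$ of zero while the sum of these parameters is at most $v$.*

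The next lemma turns $K$ measurements into a quadratic constraint of rank proportional to $d$, even when $d$ is much larger than $K$.

**Lemma 3** *Let $\mathcal U\subseteq\mathbb R^n$ be a subspace of dimension $d\ge1$, and let $\mathcal Y$ be a union of at most $n^k$ subspaces of dimension $k$. There is $G\in\mathbb R^{n\times K}$ with the following property. For every orthogonal projection $\Pi$ with $\|\Pi G\|_F^2\ge\frac12\|G\|_F^2$, there is a matrix $H$ such that*

$$0\preceq H\preceq I,\qquad Tr(\Pi_{\mathcal U}H)\ge c_0d,\tag{4}$$

*and $y^THy\le\tau$ for all $y\in\mathcal Y$ with $\|y\|\le1$ and $\|\Pi y\|^2\le\tau K/n$.*

*Proof.* If $d\le K$, let $G$ consist of an orthonormal basis of $\mathcal U$ and zero columns, and take $H=\Pi$.

Let $d>K$. The unit ball of $\mathcal Y$ has an $n^{-3}$-net with at most $n^{5k}$ points. Put $h=\lceil16d/\tau^2\rceil$. To every $h$-tuple of net points associate

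$$\hat M=\frac1h\sum_{a=1}^hy_ay_a^T,\qquad B=\Big(I+\frac d\tau\hat M\Big)^{-1}.$$

Let the columns of $G$ be independent standard Gaussian vectors in $\mathcal U$. Since $0\preceq B\preceq I$,

$$\mathbb E\exp\big(\tfrac14Tr(G^TBG)\big)\le\exp\big(\tfrac12K\,Tr(\Pi_{\mathcal U}B)\big).$$

There are $\exp(O(Kd/\ln n))$ tuples. By Markov's inequality and a union bound, we can fix $G$ satisfying Lemma 2(b) and, for every tuple,

$$Tr(G^TBG)\le2K\,Tr(\Pi_{\mathcal U}B)+Kd/600.\tag{5}$$

Now let $\Pi$ be given, and put $f=\|\Pi G\|_F^2\ge Kd/4$. Let $M$ be a convex combination of matrices $yy^T$ with $y$ as in the statement. By the minimax theorem, it suffices to find, for each such $M$, a matrix $H$ satisfying (4) and $Tr(HM)\le\tau$.

Sample $h$ vectors independently from this combination and round them to the net. Some outcome satisfies $\|M-\hat M\|_F\le h^{-1/2}+2n^{-3}$, and every rounded vector has $\|\Pi y_a\|^2\le2\tau K/n$. Therefore

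$$Tr(G^T\Pi B^{-1}\Pi G)\le f+\frac d\tau\cdot9d\cdot\frac{2\tau K}n\le73f.$$

Cauchy–Schwarz gives $f^2\le73f\,Tr(G^TBG)$. With (5), this yields $Tr(\Pi_{\mathcal U}B)\ge d/1200$.

Take $H=B\Pi_{\mathcal U}B$. Then $Tr(\Pi_{\mathcal U}H)=\|\Pi_{\mathcal U}B\Pi_{\mathcal U}\|_F^2\ge c_0d$, so (4) holds. Also $Tr(H\hat M)\le d\|B\hat MB\|\le\tau/4$ and $Tr(H(M-\hat M))\le\sqrt d\,\|M-\hat M\|_F\le\tau/2$. ∎

## 4. Analysis of the Scaling and Centering Steps

### 4.1. The Scaling Step

Call a vector *sparse* if it has at most $k$ nonzero entries.

**Lemma 4** *In $O(\lceil K/q\rceil\ln^3n)$ iterations one can find $W$ with $\frac\lambda2I\preceq W\preceq\frac2\lambda I$ such that every sparse $y$ satisfies*

$$y^TW^{-1}y\lesssim\lambda\|y\|^2+\frac n{\lambda K}\|\Pi_{\mathcal L_2}y\|^2,\qquad y^TWy\lesssim\lambda\|y\|^2+\frac n{\lambda K}\|\Pi_{\mathcal L_1}y\|^2.\tag{6}$$

*If $q\le n^{1/4}$, no iterations are needed.*

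*Proof.* Put $\beta^2=\lambda^2\tau K/(2n)$. Let $\mathcal Y_1$ be the set of sparse $y$ with $\|y\|\le1$ and $\|\Pi_{\mathcal L_2}y\|\le\beta$. Define $\mathcal Y_2$ likewise with $\mathcal L_1$. These sets shrink as directions are received. Starting with $M_1=M_2=I$, we maintain

$$\lambda^2I\preceq M_i\preceq3I,\qquad y^TM_i^{-1}y\le1\quad(y\in\mathcal Y_i).\tag{7}$$

Let $W\succ0$ be the NT scaling matrix of this pair, defined by $WM_2W=M_1$. By (7), it obeys the stated bounds. Put

$$V=W^{-1/2}M_1W^{-1/2}=W^{1/2}M_2W^{1/2},$$

with eigenvalues $\sigma=\sigma_1\ge\dots\ge\sigma_n\ge\lambda$.

We stop if $\sigma^2\le18\lambda^2/\tau$. Then $y^TW^{-1}y\le\sigma$ on $\mathcal Y_1$ and $y^TWy\le\sigma$ on $\mathcal Y_2$, and (6) follows by homogeneity. We stop immediately if $q\le n^{1/4}$. If we do not stop immediately, then $\lambda^2<\tau/18$.

*The update.* Choose $d$ to maximize $d\sigma_d^{2p+1}$, and let $\mathcal U$ be spanned by the first $d$ eigenvectors of $V$. Apply Lemma 3 with $\mathcal Y$ the union of the images of the sparse vectors under $W^{1/2}$ and $W^{-1/2}$. Solve (1) for the columns of $W^{1/2}G$.

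Each column of $G$ now lies in the orthogonal sum $W^{-1/2}\mathcal L_1\oplus W^{1/2}\mathcal L_2$. By symmetry, assume that the projection $\Pi$ onto the second summand has $\|\Pi G\|_F^2\ge\frac12\|G\|_F^2$. Let $H$ be given by Lemma 3. For $y\in\mathcal Y_1$, the vector $\tilde y=W^{-1/2}y/\sqrt\sigma$ satisfies

$$\|\tilde y\|\le1,\qquad\|\Pi\tilde y\|^2\le2\beta^2/(\lambda\sigma)\le\tau K/n.$$

Hence $\tilde y^TH\tilde y\le\tau$. We replace $M_1$ by

$$\big((1-2\tau)M_1^{-1}+\tau I+\sigma^{-1}W^{-1/2}HW^{-1/2}\big)^{-1}+\lambda^2I.$$

This preserves (7). For the upper bound on $M_1$, note that $3/(1+\tau)+\lambda^2\le3$.

*The number of updates.* Let $\Phi$ be the Schatten $p$-norm of $M_2^{1/2}M_1M_2^{1/2}$. Thus $\Phi=(Tr\,V^{2p})^{1/p}\ge\sigma^2$. Put $N=V^{1/2}HV^{1/2}/\sigma\preceq I$. Since $(I+N)^{-p}\preceq I-N/2$, Lemma 2(a) gives

$$Tr\big(V(I+N)^{-1}V\big)^p\le Tr\,V^{2p}-\frac1{2\sigma}Tr(V^{2p+1}H).$$

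By (4), the choice of $d$ and the power mean inequality,

$$Tr(V^{2p+1}H)\ge c_0d\sigma_d^{2p+1}\ge\frac{c_0}{2p}Tr\,V^{2p+1}\ge\frac{c_0\sigma}{2p\,n^{1/(2p)}}Tr\,V^{2p}.$$

By monotonicity and the triangle inequality, the new value of $\Phi$ is at most

$$\frac{(1-c_0/(7p))^{1/p}}{1-2\tau}\Phi+9\lambda^2\le(1-\tau)\Phi+9\lambda^2\le(1-\tau/2)\Phi.$$

Initially $\Phi\le3$, and always $\Phi\ge\lambda^2$. So there are $O(\ln^3n)$ updates. ∎

### 4.2. The Centering Step

Keep $W$ fixed. Let $\mathcal D$ be the set of positive pairs with

$$x-\bar x\perp\mathcal L_2,\quad s-\bar s\perp\mathcal L_1,\quad \bar s^Tx+\bar x^Ts-\bar x^T\bar s=n,\quad xs\ge e,\quad e^T(x+s)\le2n+\Delta.$$

It is compact and convex, and by (2) it contains the center. Put

$$\mathcal C=\{(x,s)\in\mathcal D:e^T\sqrt{xs}\ge n+\Delta/4\},\qquad\phi(z)=\sum_{i=1}^{2n}(z_i\ln z_i-z_i+1).$$

For $t=0,1,\dots$, while $\mathcal C$ is nonempty, let $z^t=(x^t,s^t)$ minimize $\phi$ on $\mathcal C$. Solve (1) for the right-hand sides $x^t-\bar x$ and $W(s^t-\bar s)$, and update $\mathcal D$ and $\mathcal C$.

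When $\mathcal C$ is empty, let $(x',s')$ maximize $e^T\sqrt{xs}$ on $\mathcal D$, and set $\hat x=\sqrt{x'/s'}$. First-order optimality gives $e^T(x/\hat x+s\hat x)\le2e^T\sqrt{x's'}$ on $\mathcal D$. In particular, the center satisfies

$$\Psi(x/\hat x)\le\Delta/2.\tag{8}$$

**Lemma 5** *Suppose $z^0,\dots,z^T$ are generated, where $T\le n$. Let $D_x$ have the columns $x^{t+1}-x^t$, $0\le t<T$, and let $\rho_i$ be the norm of its $i$th row. Then $\sum_i\rho_i\lesssim\sqrt{n\Delta}$. The same holds for the matrix $D_s$ of dual increments.*

*Proof.* On $\mathcal D$ we have $\Psi(x),\Psi(s)\le\Delta\le8n$. All entries are thus at most $8n+2$, and a termwise comparison gives $\phi\lesssim\Delta$.

For $t<t'$, the point $z^{t'}$ lies in the set on which $z^t$ is optimal. Together with $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, this gives

$$\|\sqrt{z^{t'}}-\sqrt{z^t}\|^2\le\phi(z^{t'})-\phi(z^t),\qquad\|\sqrt{z^0}-e\|^2\le\phi(z^0).\tag{9}$$

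Put $h_i^2=\sum_t\big(\sqrt{x_i^{t+1}}-\sqrt{x_i^t}\big)^2$ and $w_i=\max_t\big|\sqrt{x_i^t}-1\big|$. By (9), $\|h\|^2\lesssim\Delta$.

Every interval $[0,t]$ is a union of $O(\ln n)$ dyadic intervals. By (9), the squared increments over the dyadic intervals of any one length sum to at most $\phi(z^T)$. Cauchy–Schwarz therefore gives $\|w\|^2\lesssim\Delta$. Finally $\rho_i\le2(1+w_i)h_i$, so $\sum_i\rho_i\le2\|e+w\|\|h\|\lesssim\sqrt{n\Delta}$. ∎

**Lemma 6** *The number of iterations in the centering step is $\lesssim T_0$.*

*Proof.* Suppose $z^0,\dots,z^T$ are generated, where $T=\lceil T_0\ln^{c_1}n\rceil$ and $c_1$ is a large constant. We derive contradictory bounds on the determinants of $G_x=D_x^TW^{-1}D_x$ and $G_s=D_s^TWD_s$.

When $z^{t+1}$ is chosen, put $\mathcal N=W^{-1/2}\mathcal L_1\oplus W^{1/2}\mathcal L_2$ and

$$u=W^{-1/2}(x^{t+1}-\bar x),\qquad u'=W^{1/2}(s^{t+1}-\bar s).$$

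The definition of $\mathcal C$ gives $u^Tu'=(x^{t+1})^Ts^{t+1}-n\ge\Delta/2$. The projections of $u$ and $u'$ onto $\mathcal N$ lie in different summands. Hence

$$\mathrm{dist}(u,\mathcal N)\,\mathrm{dist}(u',\mathcal N)\ge\Delta/2.$$

The space $\mathcal N$ contains $W^{-1/2}(x^i-\bar x)$ for all $i\le t$. So $\mathrm{dist}(u,\mathcal N)$ is at most the distance from the corresponding column of $W^{-1/2}D_x$ to the span of the earlier columns. The same holds for $u'$, and therefore

$$\det G_x\det G_s\ge(\Delta/2)^{2T}.\tag{10}$$

Order the rows of $D_x$ by decreasing norm. Lemma 5 gives $\sum_{i>l}\rho_i^2\lesssim n\Delta/l$ for every $l\ge1$. Put $j=\lceil T/\ln n\rceil$, and choose $T-j$ orthonormal vectors $g$ annihilated by the first $j$ rows.

Write $D_xg=y+y'$, where $y$ keeps the first $k$ entries. The vector $D_xg$ is orthogonal to the space $\mathcal L_2$ in (6), so $\|\Pi_{\mathcal L_2}y\|\le\|y'\|$. Consequently

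$$g^TG_xg\lesssim\lambda\|D_xg\|^2+\frac n{\lambda K}\|y'\|^2.$$

Sum over the vectors $g$ and use (3). The mean of the $T-j$ smallest eigenvalues of $G_x$ is then

$$\lesssim\frac\Delta T\Big(\frac{\lambda n}j+\frac{n^2}{\lambda Kk}\Big)\lesssim\Delta\Big(\frac{T_0^2}{T^2}+\frac{T_0}T\Big).$$

The hidden factors do not depend on $c_1$, so this mean is at most $\Delta\exp(-10)$ for large $c_1$. Each remaining eigenvalue is at most $Tr\,G_x\le n^2\Delta$. Thus

$$\det G_x\le\Delta^Tn^{2j}\exp(-10(T-j))\le\Delta^T\exp(-T).$$

The same bound holds for $G_s$, contradicting (10). ∎

### 4.3. Iteration Bound

**Theorem 7** *Let $1\le q\le n^{2/3}$ and $0<\varepsilon\le1/2$. Suppose the LO problem has an optimal pair with $\|x^*+s^*\|_\infty\le\zeta$. The $q$-direction method in Figure 1 finds a pair feasible for $(P_\nu),(D_\nu)$, with $\nu\le\varepsilon$ and $x^Ts\le n\nu\zeta^2$, in at most*

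$$\min\{\sqrt n,\ n^{3/5}q^{-2/5}\}\,(\ln n)^{O(1)}\ln(1/\varepsilon)$$

*iterations.*

*Proof.* Lemma 1 and (8) maintain $\Psi(x(\nu)/\hat x)\le\Delta$. There are $O(\ln n\ln(1/\varepsilon))$ passes of the inner loop. If $q>n^{1/4}$, then $\lceil K/q\rceil=O(T_0)$. So each pass takes $\lesssim T_0$ iterations by Lemmas 4 and 6.

In the final scaled variables, the full NT step gives $x^+\in\bar x+\mathcal L$ and $s^+\in\bar s+\mathcal L^\perp$ with $x^++s^+=2e$. Let $(x,s)$ be the center. The vectors $x^+-x$ and $s^+-s$ are orthogonal, and their sum has norm at most $\Psi(x)\le1/100$. Since $x,s\ge0.9e$, the new pair is positive. Moreover $x_i^+s_i^+\le1$ for every $i$. ∎

## 5. A Lower Bound

Fix a $q$-direction method and let $\bar x=\bar s=e$. Let $R$ be an integer with

$$1\le R\le c\min\big\{\sqrt n,\ \big(n/(q\ln^2n)\big)^{2/3}\big\}.\tag{11}$$

We answer $R$ iterations while building $\mathcal L$. The construction is random, and we show that some outcome defeats the method.

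### 5.1. The Reduced System

In this section $\mathcal L_1,\mathcal L_2$ are orthogonal subspaces containing the answers given so far. A *frame* consists of these subspaces, a set $J$ of *live* indices, matrices $E,F\in\mathbb R^{n\times J}$, and vectors $\xi,\eta\in\mathbb R^n$. The rows of $E$ and of $F$ indexed by $J$ must form the identity, and

$$E^TF=I,\qquad\mathcal L_2^\perp=\mathcal L_1\oplus\mathrm{range}\,E,\qquad\mathcal L_1^\perp=\mathcal L_2\oplus\mathrm{range}\,F,$$

$$\xi-E\xi_J\in\mathcal L_1,\qquad\eta-F\eta_J\in\mathcal L_2.$$

In particular, $\xi\perp\mathcal L_2$ and $\eta\perp\mathcal L_1$. Initially both subspaces are zero, all indices are live, $E=F=I$, and $\xi=\eta=-\frac78e$.

If $r\in\mathcal L_1+W\mathcal L_2$, then (1) has the same solution for all $\mathcal L$ with $\mathcal L_1\subseteq\mathcal L\subseteq\mathcal L_2^\perp$. We then call $r$ *answered*.

**Lemma 8** *Given a frame and $W$, there are a matrix $\tilde F$ and a symmetric $P\succ0$ such that $x'+Ps'=\tilde F^Tr$ implies $r-Ex'-WFs'\in\mathcal L_1+W\mathcal L_2$.*

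*Proof.* Obtain $\tilde F$ from $F$ by subtracting from each column its $W$-orthogonal projection onto $\mathcal L_2$. Then $\tilde F^TE=I$, and $P=\tilde F^TWF=\tilde F^TW\tilde F\succ0$. The kernel of $\tilde F^T$ contains $\mathcal L_1\oplus W\mathcal L_2$ and has the same dimension. ∎

### 5.2. One Step of the Construction

Each iteration is answered by one *wide* step and two *narrow* steps. A step has a width $w$ and a height $t$:

$$\text{wide: }w=q,\ t=t_1=c_2\sqrt R\,\ln^{3/2}n;\qquad\text{narrow: }w=1,\ t=16\sqrt n.$$

We choose $c_2$ large and then $c$ small. By (11), summing over the $3R$ steps,

$$\sum wt\le10^{-5}n,\qquad qR\ln^2n\le c^{3/2}n.\tag{12}$$

Each step produces numbers $\pi(i)\ge0$ with $\sum_i\pi(i)\le9$. A live index is *eligible* if $\pi(i)\le300R/n$ in all earlier steps. This excludes at most $0.09n$ indices. Each step removes $80w$ live indices, so at least $0.9n$ indices are always eligible.

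A step takes place in $\mathbb R^J$, with $\tilde F$ and $P$ given by Lemma 8 for the current frame.

*Splitting.* Put $\Gamma=(I+\rho P)^{-1}(I-\rho P)$. It is symmetric and $\|\Gamma\|<1$. It tends to $I$ as $\rho\to0$ and to $-I$ as $\rho\to\infty$. Choose $\rho>0$ so that zero is a median of $\Gamma_{ii}$ over the eligible indices.

In a narrow step, let $z$ be a unit vector parallel to $(I+\rho P)^{-1}\tilde F^Tr$ for an unanswered right-hand side $r$. If there is none, take any unit vector. For this step, discard the $O(1)$ indices with $|z_i|>1/640$.

In either kind of step we obtain disjoint eligible sets $J^+,J^-$, each of size at least $n/3$, with $\Gamma_{ii}\ge0$ on $J^+$ and $\Gamma_{ii}\le0$ on $J^-$.

*Sampling.* Divide each of $J^+,J^-$ into $40w$ nearly equal groups. Draw one index uniformly and independently from each group. This gives $U\subseteq J^+$ and $U'\subseteq J^-$. Index $i$ is drawn with probability $\theta_i\le240w/n$.

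Put $g_i=t$ on $J^+$ and $g_i=0$ elsewhere. Set $\xi_i'=g_i$ if $i$ is drawn, and $\xi_i'=(\xi_i-\theta_ig_i)/(1-\theta_i)$ otherwise. Then $\mathbb E\xi'=\xi_J$. Define $\eta'$ likewise, with $J^-$ in place of $J^+$.

An entry that remains live changes by at most $960wt/n$. By (12), live entries always stay within $0.01$ of $-7/8$.

*Directions.* In a narrow step put $Z=z$. In a wide step, apply $(I+\rho P)^{-1}\tilde F^T$ to the span of the right-hand sides, and intersect the image with $\{\xi',\eta'\}^\perp$. Let $Z$ have $q$ orthonormal columns, orthogonal to $\xi'$ and $\eta'$, whose span contains this intersection.

The submatrix $\Gamma_{UU}$ has nonnegative trace. So $\Gamma\succeq-\frac12I$ on a subspace of $\mathbb R^U$ of dimension at least $40w/3$. Likewise $\Gamma\preceq\frac12I$ on such a subspace of $\mathbb R^{U'}$.

Successively choose $B_1,B_2$ in the first subspace and $B_3,B_4$ in the second, each with $w$ orthonormal columns. Make each orthogonal to $Z,\xi',\eta'$, the earlier $B_a$, and the images of all these under $\Gamma$. This is possible, since there are at most $12w$ conditions. Let $\Pi$ project onto the span of $Z$ and all $B_a,\Gamma B_a$, and put $\pi(i)=\|\Pi e_i\|^2/w$.

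Draw independent uniform orthogonal $w\times w$ matrices $\Omega_0,\dots,\Omega_4$. Put

$$Q=\sum_{a=1}^4B_a\Omega_a,\qquad\Theta=\big(Q^T(I-\Gamma^2)Q\big)^{1/2},$$

$$Y_1=(I-\Gamma)Q+Z\Omega_0\Theta,\qquad Y_2=-(I+\Gamma)Q+Z\Omega_0\Theta.$$

Here $\Theta$ is nonsingular and $\|\Theta\|\le2$. Since $Z^TQ=Z^T\Gamma Q=0$ and $I-\Gamma=\rho P(I+\Gamma)$,

$$Y_1^TY_2=0,\qquad Y_1+\rho PY_2=(I+\rho P)Z\Omega_0\Theta.\tag{13}$$

*Corrections.* Write $Y_2^Tv=\sum_{a=0}^4f_a(v)$, where

$$f_0(v)=\Theta\Omega_0^TZ^Tv,\qquad f_a(v)=-\Omega_a^TB_a^T(I+\Gamma)v\quad(a\ge1).$$

For $a=1,2$, put $N_a=B_a^T(I+\Gamma)B_a\succeq\frac12I$. Then $Y_2^TB_a=-\Omega_a^TN_a$. Define

$$Dv=B_2N_2^{-1}\Omega_2f_1(v)+B_1N_1^{-1}\Omega_1\sum_{a\ne1}f_a(v).\tag{14}$$

Thus $D$ maps into $\mathbb R^U$ and $Y_2^T(I+D)=0$. Using $B_3,B_4$ and $I-\Gamma$ in the same way, define $D'$ mapping into $\mathbb R^{U'}$ with $Y_1^T(I+D')=0$.

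*Update.* Remove $U\cup U'$ from the live set. Let $E',F'$ consist of the columns of $I+D$ and $I+D'$ that remain live. With $e_U$ the indicator vector of $U$, put

$$\mathcal L_1'=\mathrm{range}\,Y_1+\mathbb R(I+D)e_U,\qquad\mathcal L_2'=(\mathcal L_1'+\mathrm{range}\,E')^\perp.$$

The new subspaces are $\mathcal L_1+E\mathcal L_1'$ and $\mathcal L_2+F\mathcal L_2'$. The new matrices are $EE'$ and $FF'$. The new vectors are

$$\xi+E(\xi'+D\xi'-\xi_J),\qquad\eta+F(\eta'+D'\eta'-\eta_J).\tag{15}$$

**Lemma 9**

*(a) The update gives a frame, and the three steps answer every right-hand side of the iteration.*

*(b) Condition on everything preceding the draw of the $\Omega_a$. For fixed $\gamma,v$, the variable $\gamma^TDv$ is centered and sub-Gaussian with variance parameter $O(\|\gamma_U\|^2\|\Pi v\|^2/w)$.*

*(c) In a wide step $D\xi'=0$. In a narrow step $\|D\xi'\|\le t/2$.*

*The analogues of (b) and (c) hold for $D'$ and $\eta'$.*

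*Proof.* (a) Since $U$ and $U'$ are disjoint, $E'^TF'=I$ and $F'^T\mathcal L_1'=0$. A dimension count gives

$$\mathcal L_2'^\perp=\mathcal L_1'\oplus\mathrm{range}\,E',\qquad\mathcal L_1'^\perp=\mathcal L_2'\oplus\mathrm{range}\,F'.$$

By (13) and the properties of $D,D'$, the space $\mathcal L_2'$ contains the columns of $Y_2$ and $(I+D')e_{U'}$. Also $\xi'+D\xi'$ equals $t(I+D)e_U$ plus $E'$ applied to the remaining live part of $\xi'$, and similarly for $\eta'$. Composing with $E,F$ gives the frame conditions.

By (13) and Lemma 8, a step answers every $r$ with $\tilde F^Tr\in(I+\rho P)\,\mathrm{range}\,Z$. After the wide step, the answered vectors have codimension at most two in the span of the right-hand sides. Each narrow step lowers a positive codimension.

(b) Each of the five terms from (14) has the form $u^T\Omega y$, where $\Omega$ is uniform and independent of $(u,y)$. Take $\Omega=\Omega_2$ for $f_1$, $\Omega=\Omega_1$ for $f_2,f_3,f_4$, and $\Omega=\Omega_0^T$ for $f_0$. In each case $\|u\|\|y\|\le4\|\gamma_U\|\|\Pi v\|$. Apply Lemma 2(c) and Hölder's inequality.

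(c) We have $f_a(\xi')=0$ for $a\ge1$, so $\|D\xi'\|\le4\|Z^T\xi'\|$. This is zero in a wide step. In a narrow step it is at most $4(\sqrt n+40t/640)=t/2$. ∎

### 5.3. Iteration Bound

**Lemma 10** *With positive probability, the final vectors $e+\xi$ and $e+\eta$ are nonnegative and have coordinate sums at most $n/4$.*

*Proof.* By symmetry we treat $\xi$. Fix an index $u$. Let $\gamma_j$ be row $u$ of $E$ before step $j$, and let $\omega_j$ be its squared norm on the set $U$ of that step.

If $u$ is removed through $U'$, its row and $\xi_u$ are zero from then on. Suppose it is removed through $U$, in a step $j_0$ of height $t$. Then $\omega_j=0$ for $j<j_0$ and $\omega_{j_0}=1$. By Lemma 9(c), $\xi_u\in[t/2,3t/2]$ just after this step. We show that it later moves by at most $t_1/2\le t/2$.

While $i\ne u$ remains live,

$$\gamma_{j+1}(i)=\gamma_j(i)+\gamma_j^TDe_i.$$

Apply Lemmas 9(b) and 2(e), with $v$ ranging over $O(\ln n)$ dyadic values between $1/n$ and a large constant. With probability at least $1-n^{-3}$, whenever $\sum_{l\le j}\omega_l\le2$ we have, for all such $i$,

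$$\gamma_{j+1}(i)^2\le O(\ln n)\Big(\frac1n+\sum_{l\le j}\omega_l\pi_l(i)\Big).$$

For $j\ge j_0$ this implies

$$\|\gamma_{j+1}\|^2=O(\ln n),\qquad\gamma_{j+1}(i)^2=O(R\ln n/n)\quad(i\text{ eligible}).\tag{16}$$

Stop the process if (16) fails. Until then, $\sum_{j>j_0}\omega_j$ has one term for each index drawn into $U$, and each term is $O(R\ln n/n)$. The conditional means total $O(qR\ln n/n)\le1/2$. By Lemma 2(d), the sum stays at most $1$ with probability at least $1-n^{-4}$. On these two events, induction shows that the process is never stopped.

By (15), a later step changes $\xi_u$ by

$$\gamma_j^T(\xi'-\xi_J)+\gamma_j^TD\xi'.$$

These changes form a martingale. Regard each narrow step as one increment, and each group of a wide step as one increment. By (16) and Lemma 9(c), the increments are $O(\sqrt{R\ln n})$. A step of width $w$ and height $t'$ has conditional variance $O(t'^2w\ln n/n)$. Lemma 2(d) therefore bounds the total movement by

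$$O\big(\sqrt R\,\ln^{3/2}n\big)+O\big(t_1\ln n\sqrt{qR/n}\big).$$

This is at most $t_1/2$ by (12) and the choice of constants.

Take a union bound over $u$ and both vectors. With positive probability, every removed entry lies in $[0,2t]$, where $t$ is the height of the step that removed it. The removed entries of $e+\xi$ then sum to at most $160\sum wt\le0.01n$. Its live entries lie in $[0.11,0.14]$. ∎

**Theorem 11** *There is an absolute constant $c>0$ with the following property. For every deterministic $q$-direction method for LO or SDP and every $R$ satisfying (11), there is an LO problem such that $x=s=e$ is feasible and the output after $R$ iterations is not a feasible pair with gap below $n/2$. In particular, $\Omega(\sqrt n)$ iterations are necessary when $q\le n^{1/4}/\ln^2n$.*

*Proof.* Fix an outcome given by Lemma 10. All subspaces $\mathcal L$ of dimension $\lfloor n/2\rfloor$ with $\mathcal L_1\subseteq\mathcal L\subseteq\mathcal L_2^\perp$ produce the same answers, and hence the same output $(x,s)$. Since $\dim\mathcal L_1+\dim\mathcal L_2\le0.01n$, these subspaces intersect in $\mathcal L_1$, and their complements intersect in $\mathcal L_2$.

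If the output is infeasible for one of them, we are done. Otherwise $x-e\in\mathcal L_1$ and $s-e\in\mathcal L_2$. From $(x-e)^T\eta=0$ we get

$$e^Tx=x^T(e+\eta)+n-e^T(e+\eta)\ge3n/4.$$

Likewise $e^Ts\ge3n/4$. Thus $x^Ts=e^Tx+e^Ts-n\ge n/2$.

For an SDP method, use diagonal $A_i$ and $C=I$. Then $\Delta S$ is diagonal. Taking diagonals in (1) gives an LO system with a symmetric positive definite scaling, whose solution determines $\Delta S$ and hence $\Delta X$. The diagonals of a feasible SDP pair form a feasible LO pair with the same gap. ∎

**Corollary 12** *Let $N(n,q)$ be the least worst-case number of iterations in which a deterministic $q$-direction method performs the LO task of Theorem 7 with $\varepsilon=n^{-3}$. For fixed $\alpha\ge0$ and $q=\lfloor n^\alpha\rfloor$,*

$$N(n,q)=n^{1/2+o(1)}\quad(\alpha\le1/4),\qquad N(n,q)\le n^{\max\{(3-2\alpha)/5,\ 1/3\}+o(1)}\quad(\alpha>1/4).$$

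*Proof.* The upper bounds follow from Theorem 7, using at most $n^{2/3}$ directions. The problems in Theorem 11 have $e^T(x^*+s^*)=n$, so $\zeta=n$ is valid. Dividing the required output by $1+\nu(n-1)$ gives a feasible pair with gap at most $1$. Theorem 11 then gives the lower bound. ∎

## 6. Concluding Remarks

For deterministic methods that see an LO problem only through Newton systems, the exponent $1/2$ survives up to $n^{1/4}$ directions per iteration and falls beyond that number. In particular, no fixed collection of kernel functions can lower it in this model, for LO or for SDP.

Several questions are not settled here. For $1/4<\alpha\le2/3$, we only place the optimal exponent between $2(1-\alpha)/3$ and $(3-2\alpha)/5$. Theorem 7 bounds iterations and not running time: we do not know how to compute the matrices of Lemma 3 in polynomial time, or whether diagonal scalings suffice. The upper bound is proved only for LO, and the lower bound does not cover randomized methods.
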